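# Hierarchical Minimum Disagreement Algorithms without Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Ries and Simon showed how a Minimum Disagreement algorithm for a concept class can be lifted to an extension of that class by one coordinate. Each lifting multiplies the running time by $\log n$. In agnostic learning it also multiplies the sample size by a logarithm. We remove both losses.

A randomized transformation solves the lifted problem exactly, with $O(\log n)$ pieces in the hypothesis as before, at a constant multiple of the original running time. For boxes of any fixed dimension $d$, this gives time $O(n)$ after presorting, in place of $O(n\log^{d-1}n)$. Among black-box transformations, the number of pieces is optimal up to a factor $O(\log\log n)$. A second transformation, for random samples, also preserves the order of the sample size.

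Finally, we show that boxes in $\mathbb R^d$ are agnostically learnable from the optimal number $n=O((d+\log(1/\delta))/\varepsilon^2)$ of examples in time $O(nd\log(2d))+(2d)^{O(d)}$. The hypothesis is a union of boxes whose number does not depend on $\varepsilon$ or $\delta$.

## 1. Introduction

A weighted sample $S=[(x_1,w_1),\dots,(x_n,w_n)]\in(\mathcal X\times\mathbb R)^n$ assigns the weight $W_S(C)=\sum_{i:x_i\in C}w_i$ to every set $C\subseteq\mathcal X$. For two classes $\mathcal C$ and $\mathcal H$ over $\mathcal X$, the Minimum Disagreement problem $\mathrm{MinDis}(\mathcal C,\mathcal H)$ asks for a hypothesis $H\in\mathcal H$ with

$$W_S(H)\ge\max_{C\in\mathcal C}W_S(C).$$

It is the computational core of agnostic learning [1].

For axis-parallel rectangles, the proper problem ($\mathcal H=\mathcal C$) was solved in time $O(n^2\log n)$ in [2]. For $d$-dimensional boxes, it was solved in time $O(n^d)$ in [3]. Darnstädt, Ries and Simon [4] obtained much faster improper algorithms. Their main result [4, Theorem 11] turns an algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ with running time $T_1(n)$ into one that competes with all sets $I\times C$, where $I$ is an interval and $C\in\mathcal C$. The new algorithm takes time $O(T_1(n)\log n)$, and its hypothesis consists of $2\lfloor\log n\rfloor$ pieces from $\mathcal H$. For boxes of a fixed dimension $d$, iteration gives time $O(n\log^{d-1}n)$. At constant confidence, the resulting learner uses $O(\varepsilon^{-2}\log^{d-1}(1/\varepsilon))$ examples and $O(\varepsilon^{-2}\log^{2d-2}(1/\varepsilon))$ steps.

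In the plane, Matheny and Phillips [5] lowered the learning time to $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ with a proper algorithm. Their bound for $d\ge3$ is $O(\varepsilon^{-(2d-2)})$. Optimal dyadic decision trees [6] incur, like [4], a power of a logarithm that grows with $d$. Trees of large degree, familiar from range searching [7], make the overhead constant, but only with $n^{\Omega(1)}$ pieces.

Our results are as follows.

- **The exact problem.** The factor $\log n$ can be removed from the running time while the number of pieces stays $O(\log n)$, at any constant failure probability (Theorem 5). This holds for worst-case samples with arbitrary real weights. For boxes of every fixed dimension, we obtain linear time after presorting (Corollary 6). No black-box transformation with polylogarithmic overhead can manage with $o(\log n/\log\log n)$ pieces (Theorem 7).
- **Random samples.** For agnostic learning, there is a transformation that loses only a constant factor in both time and sample size. It uses $O(\log\log n)$ pieces and needs no presorting (Theorem 9).
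- **Boxes.** Boxes in $\mathbb R^d$ can be learned from $n=O((d+\log(1/\delta))/\varepsilon^2)$ examples in time $O(nd\log(2d))+(2d)^{O(d)}$, with absolute constants (Theorem 11). The sample size is optimal for every $d$, and the time is optimal for every fixed $d$.

The transformation in [4] is deterministic and supports fast weight updates. That of Theorem 5 has neither property, although it can be iterated without them. Theorem 9 does support updates. We have not optimized the constants.

Several ingredients have precedents. Charging an error to many intervals of higher score is an idea from histogram approximation [8, 9]. Recursive grids were used for range searching in [10]. Using fewer examples at finer scales is the principle behind the halfspace counting structure of [11] and behind multilevel Monte Carlo estimation [12]. The step that makes Theorem 5 possible is Lemma 4: a random $1/\log n$ fraction of the tree nodes, together with the leaves, suffices to detect that a hypothesis can be improved.

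Sections 2 and 3 provide the notation and some tools. Section 4 treats the exact problem, and Section 5 treats agnostic learning.

## 2. Definitions, Conventions and Facts

We use a random-access machine with unit-cost real arithmetic and coin flips of prescribed bias. All classes contain the empty set. This is no restriction, since any hypothesis can be compared with $\emptyset$.

### 2.1. Time Bounds for Minimum Disagreement

A ground set carries a fixed number of linear orders, one per coordinate in the case of $\mathbb R^d$. A sample is *presorted* if it comes with the sorted list of its items for each order.

An algorithm solves $\mathrm{MinDis}(\mathcal C,\mathcal H)$ *with time bounds $T_1,T_3$* if the following holds:

1. Given a presorted sample of size $n$, it computes a solution $H$, and marks the items that lie in $H$, in expected time $T_1(n)$.
2. Membership of any further point in $H$ can be decided in time $T_3(n)$.

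The indices follow [4], where $T_2$ denotes the time for a weight update. An algorithm with time bounds $T_1,T_3$ in the sense of [4] marks its items in $nT_3(n)$ additional steps. Presorting costs $O(n\log n)$ steps and is needed only once, however often we transform.

We assume that $T_1(n)/n\ge1$ and that $T_1(n)/n$, $T_2(n)$ and $T_3(n)$ are non-decreasing. Thus calls on samples of size at most $n$, with $O(n)$ items in total, take time $O(T_1(n))$.

### 2.2. Agnostic Learning

Let $D$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\mu$ on $\mathcal X$, and let $W_D(H)=\mathbb E_{(x,w)\sim D}[w\,\chi_H(x)]$. An agnostic learner for $\mathcal C$ receives $S\sim D^n$. With probability at least $1-\delta$, it must return $H$ with

$$W_D(H)\ge\sup_{C\in\mathcal C}W_D(C)-\varepsilon .$$

For labels $w=\pm1$, the prediction error of $H$ equals $\Pr[w=1]-W_D(H)$, so this is the usual requirement. For small $\varepsilon$ and $\delta$, every learner for a non-trivial class, proper or not, needs $\Omega((\mathrm{VCD}(\mathcal C)+\log(1/\delta))/\varepsilon^2)$ examples [13, Chapter 28].

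We write $\mu_S(F)$ for the fraction of the items of $S$ that lie in $F$, and we make the customary measurability assumptions.

**Lemma 1 ([14, 15]).** *There is an absolute constant $c_0$ with the following property. Let $\mathcal F$ have VC-dimension at most $V\ge1$, let $t\ge0$, and let $S\sim D^N$. Each of the following statements holds with probability at least $1-e^{-t}$, simultaneously for all $F\in\mathcal F$.*

1. *Both $|W_S(F)/N-W_D(F)|$ and $|\mu_S(F)-\mu(F)|$ are at most $c_0\sqrt{(V+t)/N}$.*
2. *For given $0<\alpha,p\le1$ with $N\ge c_0(V\ln(2/p)+t)/(\alpha^2p)$,*
$$\mu(F)\le2\mu_S(F)+p\quad\text{and}\quad|W_S(F)/N-W_D(F)|\le\alpha(\mu(F)+p).$$

The theorem in [15] states that a sample size of the order in part 2 ensures $|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\hat{\mathbb E}f+\mathbb Ef+p)$ throughout a $[0,1]$-valued class of pseudo-dimension $V$. Here $\hat{\mathbb E}$ is the sample mean. Part 2 follows by applying it, with $\alpha/10$, to $\chi_F$ and to the positive and negative parts of $w\chi_F$. Part 1 is the case $p=1$.

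### 2.3. Merging Tables

Two of our dynamic programs rely on the following folklore bound.

**Lemma 2.** *Suppose that $N$ objects are merged, two groups at a time, and that merging groups of sizes $x$ and $y$ costs $\min\{k,x\}\cdot\min\{k,y\}$. Then the total cost is $O(kN)$.*

Proof. At most $N/k$ merges have $x,y\ge k$. If $x<k\le y$, charge $k$ to each object of the small group. This happens at most once per object. If $x,y<k$, the cost is the number of newly joined pairs, and such merges join each object with fewer than $2k$ others. □

## 3. Extended Concept Classes and Grids

As in [4], $\mathcal C[k]$ consists of the sets $\bigcup_{j=1}^{k'}(I_j\times C_j)\subseteq\mathbb R\times\mathcal X$, where $k'\le k$, the intervals $I_j$ partition $\mathbb R$, and $C_j\in\mathcal C$. We call the sets $I_j\times C_j$ *pieces* and denote the new coordinate by $z$. The class $\mathcal C'[1]$ from [4, Theorem 11], which consists of the sets $I\times C$ with a bounded interval $I$, is contained in $\mathcal C[3]$.

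A *box* is a product of intervals of any kind. Let $\mathcal B_{d,k}$ be the class of unions of at most $k$ boxes in $\mathbb R^d$. The class $\mathcal B_{0,k}$ consists of the two subsets of a single point, and

$$\mathcal B_{d+1,k}\subseteq\mathcal B_{d,k}[2k+1]. \tag{1}$$

A finite set of thresholds cuts the real line into *cells*. These are the thresholds themselves and the open intervals that remain. A *run* is a union of consecutive cells.

The *quantiles of order $g$* of a list of $s$ reals are the values of ranks $\lceil is/g\rceil$ for $1\le i<g$. An empty list has none. Repeated selection finds them in time $O(s\log(2g)+g)$. They create at most $g$ open cells, each containing at most $s/g$ members of the list, even if there are ties.

A *grid* in $\mathbb R^d$ consists of a finite set of thresholds for each coordinate. A *grid box* is a product of runs or the empty set.

**Lemma 3.** *Given a grid and a non-empty box $B$, let $B^+$ be the smallest grid box containing $B$. Then $B^+$ is the disjoint union of a grid box $B^-\subseteq B$, called the inner box, and at most $2d$ further grid boxes, called border boxes. Each border box has an open cell as one of its sides. For a given $B^+$, at most $4^d$ such decompositions occur.*

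Proof. Write $B=\prod_iB_i$. Let $B_i^+$ be the union of the cells that meet $B_i$, and let $B_i^-$ be the union of the cells contained in $B_i$. Only the first and the last cell of $B_i^+$ can be missing from $B_i^-$, and a missing cell is open. Put $B^-=\prod_iB_i^-$. The border boxes are the sets
$$B_1^-\times\dots\times B_{i-1}^-\times K\times B_{i+1}^+\times\dots\times B_d^+,$$
where $K$ is a missing cell in coordinate $i$. □

## 4. From Logarithmic to Constant Overhead

The transformation in [4] calls the given algorithm $A$ at every node of a balanced tree. We will explore only a narrow part of such a tree. Section 4.1 describes the test that guides the exploration, Section 4.2 the transformation, and Section 4.3 the lower bound.

### 4.1. Probing a Node

Let $S$ be a presorted sample of size $n\ge2$ over $\mathbb R\times\mathcal X$. A *column* consists of all items with a given $z$-coordinate, and a *segment* is a union of consecutive columns. For a segment $u$, let $|u|$ be its number of items, and let $W_u$ denote weight restricted to these items. To *call $A$ on $u$* means to run $A$ on these items with their $z$-coordinates removed. We identify the result $H$ with $\mathbb R\times H$.

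Suppose that $u$ is presorted and that we are given sub-segments with $s$ items in total. Their presorted versions can be extracted in time $O(|u|+s)$: record for each item the sub-segments containing it, and scan each order once.

We arrange segments in a tree with root $S$. A single column is a leaf. Any other node is split into the column of its median item and the non-empty parts on either side. The tree can be built in time $O(n)$. An inner node has two or three children, at most two of which are inner. An inner node of depth $j$ has at most $n/2^j$ items. Hence inner nodes occur at no more than $h=\lceil\log_2 n\rceil$ depths.

A *probe* of an inner node $u$ at rate $p$ consists of three steps.

1. Call $A$ on $u$ and obtain $H_u$. By prefix sums over the marked items, $W_v(H_u)$ becomes available in constant time for every descendant $v$.
2. Select all leaves below $u$, and select each inner node below $u$ independently with probability $p$. Call $A$ on each selected node $v$, obtaining $G_v$.
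3. Let the *gain* $\gamma(u)$ be the maximum of $0$ and the numbers $W_v(G_v)-W_v(H_u)$. If $\gamma(u)>0$, let $F_u$ agree with $G_v$ on a maximizing node $v$ and with $H_u$ elsewhere. Otherwise let $F_u=H_u$.

The hypothesis $F_u$ has at most three pieces, and $W_u(F_u)=W_u(H_u)+\gamma(u)$. In expectation, the probe passes at most $(2+ph)|u|$ items to $A$. Its other work is linear in the number of items passed.

For the analysis, fix a concept $C^*\in\mathcal C[k]$ of maximum weight on $S$. It switches from one piece to another in at most $k-1$ gaps between consecutive columns. Let $k_u$ be the number of these gaps inside a segment $u$, and call $u$ *pure* if $k_u=0$. Every leaf is pure. A call on a pure segment $u$ returns a hypothesis of weight at least $W_u(C^*)$.

**Lemma 4.** *Let $u$ be an impure node and let $m\ge1$ be an integer. With probability at least $1-(1-p)^m$, a probe of $u$ at rate $p$ satisfies*

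$$W_u(C^*)-W_u(H_u)\le(2k_uh+2m+1)\,\gamma(u). \tag{2}$$

Proof. Condition on $H_u$ and put $f(v)=W_v(C^*)-W_v(H_u)$. This function is additive over disjoint segments. We may assume $f(u)>0$. Let $\alpha=2k_uh+2m+1$ and $\theta=f(u)/\alpha$. Call a descendant $v$ of $u$ *heavy* if it is pure and $f(v)\ge\theta$.

If a heavy node is selected, then $\gamma(u)\ge\theta$, which is (2). Since all leaves are selected, we may assume that no leaf is heavy.

Start with $u$, and keep replacing impure or heavy nodes by their children. This ends with a partition of $u$ into nodes $v$ with $f(v)<\theta$. The partition therefore has more than $\alpha$ members. Each replacement adds at most two members, so more than $k_uh+m$ nodes were replaced. At most $k_uh$ of them are impure, because each gap lies inside at most $h$ nodes. Thus there are at least $m$ heavy inner nodes. The probability that none of them is selected is at most $(1-p)^m$. □

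### 4.2. The Transformation

We can now prove the main result.

**Theorem 5.** *Let $A$ solve $\mathrm{MinDis}(\mathcal C,\mathcal H)$ with time bounds $T_1,T_3$. Let $k\ge1$ and $0<\delta<1$. Then $A$ can be transformed into a randomized algorithm that, on every input, solves $\mathrm{MinDis}(\mathcal C[k],\mathcal H[\ell])$ with probability at least $1-\delta$, where*

$$\ell=O(k\log(2k/\delta)\log n),\qquad T_1'(n)=O(T_1(n)+kn),\qquad T_3'(n)=O(\log\ell+T_3(n)).$$

*If $A$ itself may return a hypothesis of insufficient weight, with probability at most $\delta_A$ per call, then the failure probability increases by $O(\delta_A\ell\log n)$.*

Proof. Put
$$m=h\lceil\ln(2k/\delta)\rceil,\qquad M=2k(h+m+1),\qquad j_0=\lceil\log_2M\rceil .$$
The *initial* nodes are the nodes of depth $j_0$ and the leaves of smaller depth. They partition $S$. There are at most $4M$ of them, and at most $2M$ are inner.

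**Step 1: Exploration.** Let $U_1$ be the set of inner initial nodes. In round $i=1,2,\dots$, probe every node of $U_i$ at rate $\min\{1,i/h\}$ with fresh randomness. *Keep* the $M$ nodes of largest gain, or all nodes if there are fewer, and *drop* the others. Let $U_{i+1}$ consist of the inner children of the kept nodes. Stop when this set is empty.

Let $\mathcal E$ be the forest formed by the initial nodes and all children of kept nodes. For every single column $u\in\mathcal E$, call $A$ to obtain $H_u$.

**Step 2: A reserve.** If no node was dropped, put $\gamma^*=0$ and $R=\emptyset$. Otherwise, let $\gamma^*$ be the largest gain of a dropped node, and let $R$ be the set of nodes kept in that node's round. Then $R$ consists of $M$ disjoint nodes, each of gain at least $\gamma^*$.

For every $u\in\mathcal E$, define a hypothesis $D_u$ on $u$. If $u$ contains no member of $R$, let $D_u=H_u$. Otherwise, $D_u$ agrees with $F_v$ on every $v\in R$ contained in $u$. On each maximal remaining segment of $u$, it agrees with the result of a new call of $A$. For pure $u$, it follows that

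$$W_u(D_u)\ge W_u(C^*)+\gamma^*\cdot|\{v\in R:v\subseteq u\}|. \tag{3}$$

A dropped node $u$ contains no member of $R$, so $D_u=H_u$.

**Step 3: Selection.** A *pruning* is a set $P$ of kept nodes that is closed under taking parents in $\mathcal E$ and has at most $k$ inclusion-minimal members. Its *frontier* consists of the nodes outside $P$ that are initial or have their parent in $P$. The frontier partitions $S$. Using $D_u$ on each frontier node $u$ gives a hypothesis $H_P$. We return an $H_P$ of maximum weight, with its segments extended to a partition of $\mathbb R$.

To find it, tabulate bottom-up, for each node of $\mathcal E$, the best weight for each number of minimal members of $P$ in its subtree. Tables of siblings, and finally those of the initial nodes, are combined by $(\max,+)$-convolution. By Lemma 2, this takes time $O(kn)$.

**Number of pieces.** Since $|P|\le kh$, the frontier has at most $4M+2kh$ nodes. Each member of $R$ adds at most four cuts. Thus $\ell=9M$ pieces suffice. Binary search among the pieces gives the bound on $T_3'$.

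**Running time.** The set $U_i$ has at most $2M$ nodes, all of depth $j_0+i-1$. Together they contain at most $4n2^{-i}$ items. The expected number of items passed to $A$ by all probes is therefore at most
$$\sum_{i\ge1}4n2^{-i}(2+i)=O(n).$$
The single columns in $\mathcal E$ contain at most $n$ items. The calls in Step 2 involve at most $\sum_i4n2^{-i}\le4n$ items. The marks for $H_P$ are copied from the calls that produced its pieces. This proves the bound on $T_1'$.

**Correctness.** Each round probes fewer than $k$ impure nodes. By Lemma 4, conditionally on the earlier rounds, such a probe in round $i$ violates (2) with probability at most $e^{-im/h}\le(\delta/2k)^i$. As $\sum_{i\ge1}k(\delta/2k)^i\le\delta$, we may assume that (2) holds for all of them.

Let $P$ be the set of impure kept nodes. It is closed under taking parents. Its minimal members are disjoint and impure, so there are fewer than $k$ of them. Hence $P$ is a pruning.

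Every impure node $u$ of its frontier was dropped, so $\gamma(u)\le\gamma^*$. The numbers $k_u$ of these nodes sum to at most $k-1$. By (2), the total amount by which $H_P$ falls behind $C^*$ on these nodes is at most
$$k(2h+2m+1)\gamma^*=(M-k)\gamma^* .$$

If $R\neq\emptyset$, then at least $M-k$ members of $R$ are pure. Each of them lies in a pure frontier node, namely its highest pure ancestor in $\mathcal E$, possibly itself. By (3), $H_P$ is ahead of $C^*$ by at least $(M-k)\gamma^*$ on the pure frontier nodes. This also holds if $R=\emptyset$, since then $\gamma^*=0$. Consequently $W_S(H_P)\ge W_S(C^*)$.

Finally, suppose that $A$ may fail. The argument needs a correct answer only from the calls that define the $H_u$, the calls in Step 2, and one call on a selected heavy node per probe. These are $O(Mh)$ calls, and each is determined before it is made. A union bound gives the last assertion. □

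For $k=3$ and constant $\delta$, we compete with $\mathcal C'[1]$ using $O(\log n)$ pieces, in time $O(T_1(n))$ instead of $O(T_1(n)\log n)$. For general $k$, the time bound should be compared with $O(T_1(n)\log n+k^2n\log^2n)$ in [4, Theorem 14].

**Corollary 6.** *Fix $d,k\ge1$, and let $n\ge4$. Given a presorted sample in $\mathbb R^d$, one can compute in expected time $O(n)$ a union of*
$$O\Big(\big(\log n\cdot\log(\delta^{-1}\log n)\big)^{d-1}\Big)$$
*boxes which, with probability at least $1-\delta$, weighs at least as much as every member of $\mathcal B_{d,k}$.*

Proof. For $d=1$, dynamic programming over the columns solves the problem properly in linear time. Now use (1) and apply Theorem 5 a total of $d-1$ times. Each inner algorithm needs a failure probability that is smaller than that of its caller by a factor polynomial in $\log(n/\delta)$. Hence every application has $\ell=O(\log n\cdot\log(\delta^{-1}\log n))$. The bound on $T_1'$ does not depend on the failure probability. □

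### 4.3. How Many Pieces Are Needed?

A *black-box* transformation has access to $\mathcal C$ only through calls to a proper Minimum Disagreement algorithm. It may pass arbitrary points with arbitrary weights, and it sees the whole concept returned. Its *cost* is the total number of items passed. There is no discount for weight updates.

**Theorem 7.** *Let $\ell\ge1$ and $n\ge9\cdot2^{2\ell+1}$. A randomized black-box transformation that solves $\mathrm{MinDis}(\mathcal C'[1],\mathcal C[\ell])$ for every $\mathcal C$, with probability at least $1/2$, has worst-case cost $\Omega(n^{1+1/(2\ell+1)}/\ell)$.*

Proof. Put $L=2\ell+1$, $N=\lfloor n/9\rfloor$ and $b=\lfloor N^{1/L}\rfloor\ge2$. Let $\mathcal X=\{1,\dots,3N\}\times\{0,1,2\}$. At each *position* $z=i$, the sample contains $(i,0)$ with weight $1$, and $(i,1)$ and $(i,2)$ with weight $-1$. Pad it with items of weight $0$.

For $F\subseteq\mathcal X$ and an interval $J$ of positions, let $W_J(F)$ be the weight of $F$ at these positions. Let $\mathcal C_0$ consist of all $F$ with $W_J(F)\le2$ for every $J$. For $y$ uniformly distributed in $\{N+1,\dots,2N\}$, put
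$$F_y=\{(y-b^i,0),\,(y+b^i,1):0\le i<L\},\qquad\mathcal C=\mathcal C_0\cup\{F_y\}.$$
The concept $[1,y]\times F_y$ has weight $L$, whereas members of $\mathcal C_0[\ell]$ have weight at most $2\ell$. A correct output must therefore use $F_y$. The black box returns a fixed optimal member of $\mathcal C_0$ unless $F_y$ is strictly better.

Suppose that $W_J(F_y)\ge2$. Then there are $i<i'$ such that $J$ contains $y-b^i$ and $y-b^{i'}$ but not $y+b^i$. So the right endpoint of $J$ lies in $[y-b^i,y+b^i)$, and $b^i\le2|J|/b$. It follows that

$$\Pr_y[W_J(F_y)\ge2]\le\frac{4|J|}{bN}. \tag{4}$$

Consider a fixed call with $s$ items. Let $w(F)$ be the weight it assigns to $F$. Let $\mathcal J$ consist of the intervals all of whose positions occur in the call. These intervals have length at most $s$.

Maximize $w(F)$ subject to $W_J(F)\le2$ for all $J\in\mathcal J$. A feasible $F$ becomes a member of $\mathcal C_0$, with unchanged $w(F)$, if we give it exactly the two negative points at each unused position. The optimum is thus $w^*=\max_{F\in\mathcal C_0}w(F)$. Up to the signs of its columns, the constraint matrix is an interval matrix, and hence totally unimodular. So the linear relaxation over $[0,1]^{\mathcal X}$ has the same optimum. By duality, there are $\lambda_J\ge0$, independent of $y$, with
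$$w(F)\le w^*+\sum_{J\in\mathcal J}\lambda_J\,(W_J(F)-2)\qquad\text{for all }F\subseteq\mathcal X .$$
The values $W_J(F_y)$ are integers not exceeding $L$. If $w(F_y)>w^*$, the intervals with $W_J(F_y)\ge2$ must therefore carry more than a $1/L$ fraction of $\sum_J\lambda_J$. By (4) and Markov's inequality, the call returns $F_y$ with probability at most $4Ls/(bN)$.

Now fix the coins of a transformation of cost $Q$, and consider its run on $\mathcal C_0$. The run on $\mathcal C$ differs from it with probability at most $4LQ/(bN)$. The output of the run on $\mathcal C_0$ uses $F_y$ with probability at most $\ell/N\le1/8$. Averaging over the coins gives $4LQ/(bN)\ge3/8$, as required. □

In particular, cost $n\log^{O(1)}n$ forces $\ell=\Omega(\log n/\log\log n)$. By truncation, the same is true for expected cost and success probability $2/3$.

## 5. Improper Agnostic Learning with Optimal Sample Size

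If $\mathcal H$ has VC-dimension $a$, then $\mathcal H[\ell]$ has VC-dimension at least $\ell a$ [4, Theorem 18]. In view of Theorem 7, a fast exact black-box transformation followed by the VC bound cannot give the optimal sample size. We therefore work with the distribution directly, first for general classes and then for boxes. Samples are no longer presorted.

### 5.1. A Transformation for Random Samples

**Definition 8.** *Consider an algorithm that maps $S\sim D^n$ to a hypothesis $H\in\mathcal H$ and a number $v\in[-1,1]$. Its defect is*
$$\Delta=\max\Big\{0,\ \sup_{C\in\mathcal C}W_D(C)-v,\ v-W_D(H)\Big\}.$$
*For $a,c\ge1$, the algorithm is $(a,c)$-accurate for $\mathcal C$ and $\mathcal H$ if $\Pr[\Delta>c\sqrt{(a+t)/n}\,]\le e^{-t}$ for all $D$, all $n\ge1$ and all $t\ge0$.*

Such an algorithm learns $\mathcal C$ from $\lceil4c^2(a+\ln(1/\delta))/\varepsilon^2\rceil$ examples. If both classes have VC-dimension at most $a$, then Lemma 1 shows that an exact Minimum Disagreement algorithm is $(a,O(1))$-accurate with $v=W_S(H)/n$.

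**Theorem 9.** *An $(a,c)$-accurate algorithm $A$ for $\mathcal C$ and $\mathcal H$, with running time $T_1$ and evaluation time $T_3$, can be transformed into a $(ka,O(c))$-accurate algorithm $A'$ for $\mathcal C[k]$ and $\mathcal H[\ell]$, where*
$$\ell=O(k\log\log(4n)),\qquad T_1'(n)=O(T_1(n)+kn),\qquad T_3'(n)=O(\log\ell+T_3(n)).$$
*Suppose further that $k$ is fixed and that $A$ can update its output in time $T_2(n)$ when one weight changes. Then $A'$ can do so in time $O(T_2(n)+\ell)$, averaged over the $n$ items.*

Proof. If $n<2k$, return $(\emptyset,0)$. Otherwise put $s=\lfloor n/2\rfloor$, $b_0=k$, $r_0=2$ and $m_1=1$. For $j\ge1$, put
$$r_j=\lceil2m_j^{1/16}\rceil,\qquad b_j=r_j^2,\qquad m_{j+1}=m_jb_j .$$
Then $4m_j^{1/8}\le b_j\le9m_j^{1/8}$. Let $\omega_0=1/s$ and $\omega_{j+1}=r_j\omega_j$, so that $\omega_j=2\sqrt{m_j}/s$ for $j\ge1$.

**The tree.** A node $u$ of level $j$ has an open interval $I_u$, a list of $2s_u\ge2$ examples in it, and a *nominal mass* $\pi_u=\omega_js_u$. The root has level $0$, interval $\mathbb R$ and the first $2s$ examples.

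The quantiles of order $b_j$ of the $z$-coordinates in the first half of the list cut $I_u$ into cells. At the root, only single cells count as runs. For each run $J$, call $A$ on the $N_J$ examples of the second half that lie in $J$, and obtain $(H_J,v_J)$. If $N_J=0$, use $(\emptyset,0)$. For each open cell $K$, put
$$s_K=\big\lfloor\min\{N_K,s_u/b_j\}/r_j\big\rfloor,\qquad\pi_K=\omega_{j+1}s_K .$$
If $s_K\ge1$, then $K$ becomes a child of $u$ and receives the first $2s_K$ of its $N_K$ examples.

Level $j\ge1$ has at most $km_j$ nodes, each with $\pi_u\le1/(km_j)$. It is empty unless $m_j\le n$, so there are $O(\log\log(4n))$ levels. Since $m_j\ge4^{j-1}$,

$$\sum_{j\ge1}\ \sum_{u\text{ of level }j}b_j^2s_u\le\sum_{j\ge1}b_j^2/\omega_j=O\Big(s\sum_{j\ge1}m_j^{-1/4}\Big)=O(n). \tag{5}$$

A node of level $j$ has at most $2b_j^2$ runs. Thus the tree and all calls take time $O(T_1(n)+kn)$.

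**Plans.** Call a cell *terminal* if it does not become a child. The terminal cells partition $\mathbb R$. A *plan* $P$ is a set of fewer than $k$ terminal cells. A cell is *marked* if it contains a member of $P$. The root and the nodes whose intervals are marked are *active*.

An active node *uses* its marked one-point cells and its maximal runs of unmarked cells. The hypothesis $H_P$ agrees with $H_J$ on each used run $J$ and is empty on the open cells in $P$. It has $O(k)$ pieces per level. Its *score* $\sigma(P)$ is the sum of $\omega_jN_Jv_J$ over the used runs, where $j$ is the level of the run. By induction, the part of the score that comes from the subtree of $u$ has absolute value at most $\pi_u$. We return $(H_P,\sigma(P))$ for a plan of maximum score.

To find it, tabulate for each node the best score for each number of chosen terminal cells. Scan the cells from left to right, with one table for each choice of the last marked cell. At the root, a single table suffices. Passing over a run costs $O(k)$. Marking a cell merges its table with a table for the cells to its left. By (5) and Lemma 2, the total is $O(kn)$.

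The tree does not depend on the weights. A changed weight affects only the calls and tables of nodes that hold the example in their second half. Hence (5) also gives the average update time. The term $\ell$ pays for reading off the new plan.

**Reduction to local errors.** For a run $J$ of $u$, let $p_J=\Pr_D[z\in J\mid z\in I_u]$. Let $\Delta_J$ be the defect of its call with respect to $D$ conditioned on $z\in J$, with $\Delta_J=0$ if $N_J=0$. Define
$$Z_u=\max_{\mathcal J}\sum_{J\in\mathcal J}\Big(\frac{N_J}{s_u}\Delta_J+\Big|\frac{N_J}{s_u}-p_J\Big|\Big)+\sum_K\Big|\frac{\pi_K}{\pi_u}-p_K\Big| .$$
Here $\mathcal J$ ranges over the families of disjoint runs of $u$, and $K$ over its open cells. Put $Z(P)=\sum_{u\text{ active}}\pi_uZ_u$.

We claim that $\sigma(P)-W_D(H_P)\le Z(P)$. Let $\sigma_u$ be the score collected in the subtree of $u$. Write $\overline W_J$ for the weight of $H_P$ under $D$ conditioned on $z\in J$, so that $|\overline W_J|\le1$. (Take $\overline W_J=0$ if $J$ has probability $0$.) For an active node $u$,
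$$\sigma_u-\pi_u\overline W_{I_u}=\pi_u\sum_J\Big(\frac{N_J}{s_u}v_J-p_J\overline W_J\Big)+\sum_K(\pi_K-\pi_up_K)\overline W_K+\sum_K(\sigma_K-\pi_K\overline W_K).$$
The sums extend over the used runs $J$ and the marked open cells $K$, and $\sigma_K=\pi_K=0$ for terminal $K$. The first two terms total at most $\pi_uZ_u$. The claim follows by induction.

Given $C\in\mathcal C[k]$, let $P$ consist of the terminal cells that contain its breakpoints. On each used run, $C$ agrees with a single member of $\mathcal C$. The same identity, with $C$ in place of $H_P$ and with reversed signs, gives $W_D(C)-\sigma(P)\le Z(P)$. The defect of $A'$ is therefore at most $\max_PZ(P)$.

**Bounding the local errors.** Call a random variable $E\ge0$ *light* if $\Pr[E>t]\le e^{-t}$ for all $t\ge0$. Then $\mathbb Ee^{E/2}\le2$. Hence a sum of at most $\kappa$ independent light variables exceeds $2(\kappa+t)$ with probability at most $e^{-t}$.

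Fix a level $j$. At all earlier levels, condition on the quantiles and on the cell into which each second-half example falls. This determines the nodes of level $j$. Their lists are independent, and the list of $u$ is an independent sample from $D$ conditioned on $z\in I_u$. Given also the quantiles of $u$ and the set of second-half indices that fall into a run $J$, the call on $J$ receives independent examples from $D$ conditioned on $z\in J$. So

$$N_J\Delta_J\le c\sqrt{N_J(a+E_J)}\quad\text{with a light }E_J . \tag{6}$$

Let $N_K'\le s_u/b_j$ be the number of first-half examples in an open cell $K$. Rounding down costs at most $\min\{1,b_jr_j/s_u\}\le\sqrt{b_jr_j/s_u}$ in total, and hence

$$\sum_K\Big|\frac{\pi_K}{\pi_u}-p_K\Big|\le\sum_K\Big(\Big|\frac{N_K}{s_u}-p_K\Big|+\Big|\frac{N_K'}{s_u}-p_K\Big|\Big)+\sqrt{\frac{b_jr_j}{s_u}} . \tag{7}$$

At the root, the fewer than $2k$ runs are disjoint, so their $E_J$ are conditionally independent. Apply the Cauchy–Schwarz inequality to (6), and apply Lemma 1 to unions of $2k$ intervals in both halves. With (7), this gives $Z_{\rm root}=O(c\sqrt{(ka+t)/s})$ with probability at least $1-e^{-t}/2$.

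For a node of level $j\ge1$, take a union bound over its runs in (6), and apply Lemma 1 to intervals in both halves. A family of disjoint runs has at most $2b_j$ members. Therefore
$$Z_u=O\Big(c\,b_j\sqrt{(a+\ln b_j+E_u)/s_u}\Big),$$
where the $E_u$ of level $j$ are conditionally independent and light.

There are at most $(em_j)^k$ sets $U$ of at most $k$ nodes of level $j$. With probability at least $1-e^{-t-j-1}$, all of them satisfy
$$\sum_{u\in U}E_u\le2\big(k+k\ln(em_j)+t+j+1\big).$$
Moreover, $\pi_u/\sqrt{s_u}=\sqrt{\pi_u\omega_j}=O(m_j^{-1/4}/\sqrt{ks})$. By Cauchy–Schwarz, the contribution of level $j$ to any $Z(P)$ is then
$$O\Big(c\,m_j^{-1/8}\sqrt{(ka+k\ln(em_j)+t+j)/s}\Big).$$
Since $m_j\ge4^{j-1}$, these terms sum to $O(c\sqrt{(ka+t)/n})$. All failure probabilities together are at most $e^{-t}$. □

We start from the trivial class $\mathcal B_{0,k}$ and apply (1) and Theorem 9 a total of $d$ times. This gives the following result.

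**Corollary 10.** *For every fixed $d$, the class $\mathcal B_{d,k}$ is agnostically learnable from $n=O((k^d+\log(1/\delta))/\varepsilon^2)$ examples in time $O(kn)$. For fixed $k$, both bounds are optimal.*

### 5.2. Agnostic Learning of Boxes in Growing Dimension

The constants in Corollary 10 grow exponentially with $d$, and the hypothesis still grows with $n$. For single boxes, we can make the sample size optimal in $d$ and the hypothesis size independent of $n$, by treating all coordinates at once.

**Theorem 11.** *For all $d\ge1$ and $0<\varepsilon,\delta<1$, boxes in $\mathbb R^d$ are agnostically learnable from*
$$n=O\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)$$
*examples in time $O(nd\log(2d))+(2d)^{O(d)}$. The hypothesis is a union of $(2d)^{O(d)}$ disjoint boxes. All constants are absolute.*

Proof. It suffices to achieve accuracy $9\varepsilon$. Put $t=\ln(1/\delta)$ and $n=\lceil c_1(d+t)/\varepsilon^2\rceil$, with a sufficiently large absolute constant $c_1$.

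Suppose first that $1/\varepsilon<(4d)^{100}$. Form the grid of the sample quantiles of order $\lceil d/\varepsilon\rceil$. Sum the weights in each product of cells, and return the grid box of largest sample weight. There are $(2d)^{O(d)}$ grid boxes, so the time bound holds. By Lemma 3, passing from a box to its inner box loses at most $2\varepsilon n$ in sample weight. By Lemma 1, we reach accuracy $4\varepsilon$.

From now on, let $1/\varepsilon\ge(4d)^{100}$. Put $q=(4d)^8$. Let $g=q^r$ be the smallest power of $q$ with $g\ge\varepsilon^{-1/(100d)}$, and let $L$ be the smallest integer with $g^{7L/8}\ge1/\varepsilon$. Then

$$g\le q\,\varepsilon^{-1/(100d)}\le\varepsilon^{-0.09},\qquad2\le L\le115d,\qquad g^{L-1}<\varepsilon^{-8/7},\qquad g^L\le\varepsilon^{-5/4}. \tag{8}$$

**Estimates at different scales.** Let $\nu$ be the empirical distribution of the first $\lceil n\sqrt\varepsilon\,\rceil$ points. For $0\le i\le r(L-1)$, let $\widehat W_i(B)$ be the mean of $w\chi_B(x)$ over the first $n_i=\lceil nq^{-i/2}\rceil$ examples. We claim that, with probability at least $1-\delta$, all boxes $B$ and all these $i$ satisfy

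$$\mu(B)\le2\nu(B)+g^{-L}, \tag{9}$$
$$\nu(B)\le q^{-i}\ \Longrightarrow\ |\widehat W_i(B)-W_D(B)|\le\varepsilon(4d)^{-i}. \tag{10}$$

We use part 2 of Lemma 1 with $V=2d$. For (9), take $\alpha=1$, $p=g^{-L}\ge\varepsilon^{5/4}$ and failure probability $e^{-t-1}$. This requires $O((d+t)\varepsilon^{-5/4}\log(1/\varepsilon))$ examples, which is at most $n\sqrt\varepsilon$.

For (10), take $p=q^{-i}$, $\alpha=\varepsilon q^{7i/8}/4\le1$ and failure probability $e^{-t-i-1}$. The required sample size is
$$16c_0\big(2d\ln(2q^i)+t+i+1\big)\,q^{-3i/4}/\varepsilon^2\le n_i .$$
By (9), the resulting error is at most $4\alpha q^{-i}=\varepsilon(4d)^{-i}$. The failure probabilities sum to less than $\delta$. Both statements are uniform in $B$, so we may apply them to boxes that depend on the sample.

**The tree.** The root is $\mathbb R^d$. At a node $u$ of depth $j<L$, consider those of the first $\lceil n\sqrt\varepsilon\,\rceil$ points that lie in $u$, and compute their quantiles of order $g$ in each coordinate. For each coordinate $i$ and each resulting open cell $K$, the box $u\cap\{x_i\in K\}$ is a child of $u$.

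A node has at most $dg$ children, and a point lies in at most $d$ of them. A node $u$ of depth $j$ has $\nu(u)\le g^{-j}$. Nodes of depth $L$ are not stored.

Let $\Gamma_u$ be the grid formed by the quantiles of $u$ and of all its ancestors. It has at most $G=(3Lg)^{2d}$ grid boxes.

**Values of grid boxes.** If $u$ has depth $j\ge1$ and $B\subseteq u$ is a grid box of $\Gamma_u$, put $\mathrm{val}_u(B)=\widehat W_{rj}(B)$. By (10), this differs from $W_D(B)$ by at most $\varepsilon(4d)^{-j}$.

At the root, locating all $n$ examples in the grid would take too long. For $1\le i\le r$, let $\Gamma^{(i)}$ be the grid of the $\nu$-quantiles of order $q^i$. These grids are nested, and $\Gamma^{(r)}$ is the grid of the root. For one of its grid boxes $B$, put $B^{(r)}=B$, and let $B^{(i)}$ be the inner box of $B^{(i+1)}$ in $\Gamma^{(i)}$. (The inner box of $\emptyset$ is $\emptyset$.) Define
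$$\mathrm{val}_{\rm root}(B)=\widehat W_0(B^{(1)})+\sum_{i=1}^{r-1}\big(\widehat W_i(B^{(i+1)})-\widehat W_i(B^{(i)})\big).$$
By Lemma 3, $B^{(i+1)}\setminus B^{(i)}$ is a disjoint union of at most $2d$ boxes, each of $\nu$-mass at most $q^{-i}$. By (10), the error of $\mathrm{val}_{\rm root}(B)$ is at most $\varepsilon+\sum_{i\ge1}2d\,\varepsilon(4d)^{-i}\le2\varepsilon$.

**The dynamic program.** For a stored node $u$ and a grid box $Q\subseteq u$ of $\Gamma_u$, let $\Phi(u,Q)$ be the maximum of $0$ and all sums
$$\mathrm{val}_u(B^-)+\sum_{Q'}\Phi(u_{Q'},Q').$$
The maximum ranges over the decompositions from Lemma 3 with $B^+\subseteq Q$. The sum ranges over their non-empty border boxes $Q'$. Here $u_{Q'}$ is a fixed child of $u$ that contains $Q'$. Such a child exists because one side of $Q'$ is an open cell of $\Gamma_u$. If the child is stored, it inherits the thresholds of $\Gamma_u$, so $Q'$ is one of its grid boxes. At depth $L$, put $\Phi=0$.

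We return the union $H$ of the inner boxes in an optimal solution for $\Phi(\mathrm{root},\mathbb R^d)$.

**Accuracy.** In any solution, the inner boxes are disjoint, and at most $(2d)^j$ of them belong to depth $j$. In particular, there are $(2d)^{O(d)}$ of them. The value of a solution differs from the true weight of its union by at most
$$2\varepsilon+\sum_{j\ge1}(2d)^j\varepsilon(4d)^{-j}\le3\varepsilon .$$

Let $B$ be any box. Decompose $B$ at the root, and continue recursively with $B\cap Q'$ in every border box $Q'$ that meets $B$. The inner boxes of this solution lie in $B$. The rest of $B$ is covered by at most $(2d)^L$ nodes of depth $L$. By (9), its mass is at most $3(2d)^Lg^{-L}\le3g^{-7L/8}\le3\varepsilon$. Hence
$$W_D(H)\ge\Phi(\mathrm{root},\mathbb R^d)-3\varepsilon\ge W_D(B)-9\varepsilon .$$

**Running time.** We use $d\le g^{1/8}$ and (8).

1. *Building the tree.* Each of the first $\lceil n\sqrt\varepsilon\,\rceil$ points lies in at most $Ld^{L-1}\le L\varepsilon^{-1/7}$ stored nodes and costs $O(d\log g)$ in each. Since $L\log g=O(\log(1/\varepsilon))$, the total is $O(nd)$.
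2. *Accumulating weights at the root.* For $0\le i<r$, we locate $n_i$ examples in $\Gamma^{(i+1)}$ and sum the weights in each product of cells. This takes $\sum_iO(nq^{-i/2}d(i+1)\log q)=O(nd\log(2d))$ steps.
3. *Accumulating weights at depth $j\ge1$.* Each of the $O(ng^{-j/2})$ relevant examples visits at most $(j+1)d^j$ nodes, at cost $O(d\log(Lg))$ each. The sum over $j$ is $O(n)$.
4. *The remaining work.* At one stored node, initializing the tables and computing all values $\mathrm{val}_u$ and $\Phi(u,\cdot)$ by exhaustive enumeration takes $O(G^4)$ steps. There are at most $2(dg)^{L-1}\le2\varepsilon^{-9/7}$ stored nodes, and $G\le(2d)^{O(d)}\varepsilon^{-1/50}$. The total is at most $(2d)^{O(d)}\varepsilon^{-3/2}\le\varepsilon^{-2}+(2d)^{O(d)}$.

Adding these contributions proves the theorem. □

The additive term $(2d)^{O(d)}$ is at most $\varepsilon^{-2}$ as long as $d\le c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for a small absolute constant $c>0$. Throughout this range, the learner uses the optimal number of examples and runs within a factor $O(\log(2d))$ of the time needed to read them. At the upper end of the range, the factors $\log^{d-1}(1/\varepsilon)$ and $\log^{2d-2}(1/\varepsilon)$ that arise from iterating [4, Theorem 11] are positive powers of $1/\varepsilon$. There the gain is polynomial in both sample size and time.
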